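# The Critical Noise Radius of Clarke Subgradient Descent under Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davis, Drusvyatskiy, and Jiang conjectured that noisy subgradient descent generically converges to local minimizers without subdifferential regularity. Recent counterexamples show that small bounded noise can fail. We determine how much noise is needed when the guarantee must survive convex regularization. To a locally Lipschitz definable function $f$ on $\mathbb R^d$ we attach a number $\kappa(f)\in[0,\infty]$ that measures the nonconvexity of its directional derivatives. Take steps of order $k^{-\gamma}$ with $\gamma\in(1/2,1)$, and noise uniform on a ball of radius $r>0$. If $r\ge\kappa(f)$, then for almost every linear tilt, bounded orbits converge almost surely to strict local minimizers. This remains true after adding any definable convex function. For $d\ge3$ the threshold is exact for every $f$. If $r<\kappa(f)$, an explicit convex piecewise-affine regularizer in the same variables produces almost sure convergence to a nonminimizer, for suitable power-law steps and open sets of tilts and initial points. The positive result extends to martingale noise, including Gaussian and perturbed minibatch noise. For empirical risks with $n$ generic samples and an $L$-Lipschitz definable loss, radius $2Ld/n$ excludes all nonminimizing limits, except at parameters where a positive-measure set of data has a nonconvex kink.

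## 1 Introduction

Random perturbations keep smooth stochastic approximation away from unstable equilibria [4, 13]. Nonsmooth versions of this principle are known for definable objectives that are weakly convex [2] or, more generally, subdifferentially regular [6]. In the theorem of Davis, Drusvyatskiy, and Jiang [6] (DDJ), uniform noise of any positive radius drives bounded orbits to local minimizers after a generic linear tilt. DDJ conjectured that regularity is unnecessary, and Bianchi et al. [2, Remark 4] raised a corresponding question.

The conjecture is false. The piecewise-affine example of [12] and the semialgebraic examples of Li and Hu [10] and Li [9] trap the iterates at a nonminimizer for an open set of tilts. In each case the noise is small compared with the variation of the gradient near the trap. In the other direction, Li and Hu show that Gaussian noise avoids points that are not limiting-critical. These results leave open which feature of an objective dictates the required amount of noise.

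We show that this feature is the failure of convexity of the directional derivatives. It is measured by one number, the *convexity defect* $\kappa(f)$. Smooth nonconvexity contributes nothing to it, and adding convex terms cannot increase it, however steep they are.

Throughout, *definable* refers to a fixed o-minimal expansion of the real field [8]. A *tame* function is a real-valued, locally Lipschitz, definable function.

**Contributions.**

- *A sufficient radius.* In every dimension, noise of radius at least $\kappa(f)$ gives generic convergence of bounded orbits to strict local minimizers. No regularity or angle condition is assumed.
- *A matching trap for every objective.* If $d\ge3$ and the radius is below $\kappa(f)$, adding a linear term and $d+1$ convex hinge terms creates a nonminimizing limit on an open set of tilts.
- *The exact replacement for regularity.* For $d\ge3$, the DDJ conclusion holds at every radius and under every definable convex regularizer if and only if all directional derivatives of $f$ are convex.
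- *Gaussian noise and empirical risks.* The conclusion holds for every tame function under Gaussian noise. For empirical risks, the required radius decays like $1/n$ away from degenerate parameters.

**Organization.** Section 2 defines the defect and states the results. Sections 3 to 5 contain the avoidance argument, Section 6 builds the trap, and Section 7 completes the proofs. Consequences and comparisons follow in Sections 8 and 9. Appendix A treats negative curvature along a stratum.

## 2 Setup and main result

### 2.1 Noisy Clarke oracles

We write $\partial_{\rm c}f$ for the Clarke subdifferential [5], $B_r$ for the closed Euclidean ball of radius $r$ about zero, and $f_v:=f-\langle v,\cdot\rangle$. On a filtered probability space, consider

$$z_{k+1}=z_k-\alpha_k(a_k+\nu_k),\qquad a_k\in\partial_{\rm c}f_v(z_k).\tag{2.1}$$

Here $z_k$ and $a_k$ are $\mathcal F_k$-measurable and $\nu_k$ is $\mathcal F_{k+1}$-measurable. The choice of $a_k$ is otherwise arbitrary. The steps are deterministic and satisfy

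$$c_1(k+1)^{-\gamma}\le\alpha_k\le c_2(k+1)^{-\gamma},\qquad 0<c_1\le c_2,\quad\gamma\in(1/2,1).\tag{2.2}$$

The noise is *admissible* if there is a constant $\Lambda$ such that, for every $k$, the conditional law of $\nu_k$ given $\mathcal F_k$ is almost surely centered, has a density bounded by $\Lambda$, and satisfies $\mathbb E[e^{\|\nu_k\|/\Lambda}\mid\mathcal F_k]\le2$.

The noise *reaches radius $r$* if, for each $s<r$, these conditional laws give mass at least some constant $\pi_s>0$ to every half-space $\{\langle\cdot,e\rangle\ge s\}$ with $\|e\|=1$.

Independent uniform noise on $B_r$ is admissible and reaches radius $r$. Independent centered Gaussian noise with a fixed nonsingular covariance is admissible and reaches every radius.

### 2.2 The convexity defect

For tame $f$, the directional derivative $g=f'(z;\cdot)$ exists at every $z$. It is definable, positively homogeneous, and globally Lipschitz.

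**Definition 2.1.** The *convexity defect* $\kappa(f;z)$ is the least $\kappa\ge0$ such that

$$g(p)\ge g(u)+\langle a,p-u\rangle-\kappa\|p-u\|\qquad\text{for all }u,p\in\mathbb R^d,\ a\in\partial_{\rm c}g(u).\tag{2.3}$$

We put $\kappa(f):=\sup_z\kappa(f;z)$.

Inequality (2.3) is of the type used for approximately convex functions [11]. We impose it on the directional derivative rather than on $f$.

**Lemma 2.2 (Calculus of the defect).** *Let $f,f_1,f_2$ be tame.*

1. *$\kappa(f;z)=0$ if and only if $f'(z;\cdot)$ is convex. This holds if $f$ is subdifferentially regular or differentiable at $z$.*
2. *$\kappa(s_1f_1+s_2f_2;z)\le s_1\kappa(f_1;z)+s_2\kappa(f_2;z)$ for $s_1,s_2\ge0$. Tilts leave the defect unchanged.*
3. *If $f$ is $L$-Lipschitz near $z$, then $\kappa(f;z)\le\operatorname{diam}\partial_{\rm c}g(0)\le2L$. The first inequality is an equality if $g$ is concave.*

*Proof.* With $\kappa=0$, (2.3) supplies a supporting affine minorant at every point, so $g$ is convex. Conversely, a convex $g$ satisfies the subgradient inequality. Part 2 follows from the Clarke sum rule.

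Homogeneity gives $\partial_{\rm c}g(u)\subseteq\partial_{\rm c}g(0)$, so the mean value theorem gives the upper bound in part 3. If $g$ is concave, then $g(p)=\min\{\langle a',p\rangle:a'\in\partial_{\rm c}g(0)\}$. Taking $u=0$ and $p=a-a'$ in (2.3) gives the reverse bound. □

For example, the capped penalty $\lambda\sum_{i=1}^d\min\{|z^i|,1\}$ with $\lambda>0$ has defect $\lambda\sqrt d$. It is the sum of a convex function and the concave function $-\lambda\sum_i(|z^i|-1)_+$, and the resulting bound is attained at $(1,\dots,1)$.

### 2.3 The threshold

The first theorem involves only the defect at the limit point.

**Theorem 2.3 (Noise that covers the defect).** *Let $f:\mathbb R^d\to\mathbb R$ be tame. There is a conull set $G_f\subseteq\mathbb R^d$, depending only on $f$, with the following property. Let $v\in G_f$, let the steps satisfy (2.2), and let the noise be admissible and reach radius $r$. Then, almost surely on the event $\{\sup_k\|z_k\|<\infty\}$, the iterates (2.1) converge to a point $z_\star$, and*

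$$z_\star\text{ is a strict local minimizer of }f_v\qquad\text{or}\qquad\kappa(f;z_\star)>r.$$

The second theorem realizes the other alternative at any prescribed point where the defect exceeds $r$.

**Theorem 2.4 (A trap below the defect).** *Let $d\ge3$, let $f:\mathbb R^d\to\mathbb R$ be tame, and suppose $0<r<\kappa(f;z_\star)$. There are a convex piecewise-affine $\psi:\mathbb R^d\to\mathbb R$ and $\varepsilon>0$ such that the following hold.*

1. *For every $\|v\|<\varepsilon$, the function $(f+\psi)_v$ has a negative directional derivative at $z_\star$.*
2. *For every $\gamma\in(1/2,1)$ and every sufficiently large $k_0$, there is a nonempty open set of initial points from which the iterates (2.1) for $f+\psi$, with $\alpha_k=(k+k_0)^{-\gamma}$, converge almost surely to $z_\star$. This holds for every $\|v\|<\varepsilon$ and every admissible noise with $\|\nu_k\|\le r$.*

Say that a tame function has *generic convergence at radius $r$* if there is a conull set of tilts for which the following holds. Under independent uniform noise on $B_r$, for all initial points, subgradient choices, and steps (2.2), bounded orbits converge almost surely to local minimizers. This is the DDJ conclusion as formalized in [12], with the radius fixed.

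**Corollary 2.5 (The critical radius).** *Let $d\ge3$, let $f:\mathbb R^d\to\mathbb R$ be tame, and let $r>0$. The following are equivalent.*

1. *$r\ge\kappa(f)$.*
2. *$f+\psi$ has generic convergence at radius $r$ for every definable convex $\psi:\mathbb R^d\to\mathbb R$.*
3. *$f+\psi$ has generic convergence at radius $r$ for every convex piecewise-affine $\psi$.*

**Proof strategy.** A generic critical point lies on a smooth stratum. We show that an orbit converging to it returns infinitely often to within $O(\alpha_k)$ of the stratum. We also show that its objective value never falls more than $O(\alpha_k)$ below the value at the nearest point of the stratum. If there is a descent direction, favorable noise cancels the last term of (2.3). The distance estimate from convex subgradient descent then pushes the orbit below every such bound, which is a contradiction.

For the converse, we choose a ray on which (2.3) fails with constant $r$. A sawtooth oscillation in a third coordinate lets a convex regularizer hold the orbit near this ray without removing a descent direction elsewhere.

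## 3 Geometry of generic critical points

### 3.1 Known tools

A locally bounded map $D:\mathbb R^d\rightrightarrows\mathbb R^d$ with closed graph and nonempty values is *conservative* for a locally Lipschitz $g$ if, along every absolutely continuous curve $u$, for almost every $t$,

$$\tfrac{d}{dt}g(u(t))=\langle a,\dot u(t)\rangle\qquad\text{for all }a\in D(u(t)).$$

We use the dimension theory of definable sets [8] and the following four results.

**(F1)** [7] Let $f$ be tame and let the steps satisfy (2.2). Along any bounded path of (2.1) for which $\sum_k\alpha_k\nu_k$ converges, every accumulation point is Clarke-critical for $f_v$.

**(F2)** [2, 6] For tame $f$, there is a finite partition of $\mathbb R^d$ into definable $C^3$ manifolds $M$, called strata, on each of which $f$ is $C^3$. Near each point of $M$ there is a constant $C$ with

$$\|\Pi_ya-\nabla_Mf(y)\|\le C\|z-y\|\qquad(y\in M,\ z\in\mathbb R^d,\ a\in\partial_{\rm c}f(z)).\tag{3.1}$$

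Here $\Pi_y$ is the orthogonal projection onto the tangent space $T_y$, and $\nabla_M$ is the Riemannian gradient.

**(F3)** [3] If $D$ is conservative for $g$, then $\operatorname{conv}D$ is conservative and contains $\partial_{\rm c}g$. If $D$ and $g$ are also definable, there is a finite partition into definable $C^1$ manifolds $X$ on which $g$ is $C^1$ and $D(u)\subseteq\nabla_Xg(u)+(T_uX)^\perp$.

**(F4)** [16, Theorem 1.1 and Proposition 3.6] Let $(G_s)_{s>0}$ be a definable family of locally Lipschitz functions, locally equi-Lipschitz as $s\to0$ and converging to $G$. Then the map sending $x$ to the set of limits of Clarke subgradients of $G_{s_n}$ at $x_n$, where $s_n\to0$ and $x_n\to x$, is conservative for $G$.

### 3.2 The field seen at small scales

Let $M$ be a definable $C^3$ manifold on which $f$ is $C^3$ and (3.1) holds. A single point always qualifies. Locally, the nearest-point projection $P$ onto $M$ is $C^2$, and its derivative at $y\in M$ is $\Pi_y$. For $y\in M$, put $g_y:=f'(y;\cdot)$ and

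$$D_y(u):=\{\lim a_n:\ a_n\in\partial_{\rm c}f(y_n+s_nu_n),\ M\ni y_n\to y,\ s_n\downarrow0,\ u_n\to u\}.$$

This map is bounded, has closed graph and nonempty values, and is definable jointly in $(y,u)$.

**Lemma 3.1 (Blow-up along a stratum).**

1. *As $y'\to y$ in $M$ and $s\downarrow0$, the quotient $(f(y'+su)-f(y'))/s$ tends to $g_y(u)$, locally uniformly in $u$.*
2. *$D_y(u)\subseteq\nabla_Mf(y)+T_y^\perp$, and $D_y(\lambda u+\tau)=D_y(u)$ for $\lambda>0$ and $\tau\in T_y$.*
3. *$\operatorname{conv}D_y$ is conservative for $g_y$, and its graph has dimension at most $d$. Outside a closed null set $Z_y$, the function $g_y$ is $C^1$ and $D_y=\{\nabla g_y\}$.*

*Proof.* Let $\varphi:\mathbb R^m\to M$ be a definable $C^3$ local parametrization with $\varphi(0)=y$, and set

$$G_s(x,u):=\frac{f(\varphi(x)+su)-f(\varphi(x))}{s}.$$

The map $(x,u)\mapsto\varphi(x)+su$ is a submersion. Hence the Clarke subgradients of $G_s$ are exactly the vectors

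$$\Big(s^{-1}\varphi'(x)^{\mathsf T}\big(a-\nabla_Mf(\varphi(x))\big),\ a\Big),\qquad a\in\partial_{\rm c}f(\varphi(x)+su).$$

By (3.1), they are locally bounded uniformly in small $s$. The family is therefore locally equi-Lipschitz, and it converges pointwise to $f'(\varphi(x);u)$. This proves part 1.

The inclusion in part 2 follows from (3.1). Rescaling $s_n$ gives invariance under $\lambda$. Replacing $y_n$ by $P(y_n-s_n\tau)=y_n-s_n\tau+o(s_n)$ gives invariance under $\tau$.

Apply (F4) to $G_s$ and restrict the chain rule to curves with $x=0$. This shows that $D_y$ is conservative for $g_y$. By (F3), the graph of $\operatorname{conv}D_y$ lies in finitely many translated normal bundles, each of dimension $d$. Take $Z_y$ to be the complement of the open manifolds in that partition. □

**Proposition 3.2 (Generic critical points).** *There is a conull set $G_f$ such that, for $v\in G_f$, the function $f_v$ has finitely many Clarke-critical points. Let $y$ be one of them, let $M$ be its stratum, and compute $g_y,D_y$ for $f_v$. Then:*

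1. *$\nabla_Mf_v(y)=0$, and the Hessian $H$ of $f_v|_M$ at $y$ is nonsingular.*
2. *There is $c_0>0$ such that $\|a\|\ge c_0$ whenever $u\notin T_y$ and $a\in\operatorname{conv}D_y(u)$.*
3. *If $y$ is not a strict local minimizer, then $g_y$ takes a negative value or $H$ has a negative eigenvalue.*

*Proof.* Apply Sard's theorem to $(y,n)\mapsto\nabla_Mf(y)+n$ on the normal bundle of each stratum. For almost every $v$, all critical points of all restrictions $f_v|_M$ are nondegenerate. On each stratum they form a discrete definable set, which is finite. By (3.1) with $z=y$, they include all Clarke-critical points of $f_v$.

For part 2, first compute $D_y$ for the untilted function. Let $m=\dim M<d$ and put

$$E_y:=\bigcup_{u\notin T_y}\operatorname{conv}D_y(u).$$

The part of the graph of $\operatorname{conv}D_y$ over $\mathbb R^d\setminus T_y$ projects onto $E_y$. Each fiber contains a set $\{\lambda u+\tau:\lambda>0,\ \tau\in T_y\}$ of dimension $m+1$. Thus $\dim E_y\le d-m-1$, and $\bigcup_{y\in M}E_y$ has dimension at most $d-1$.

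Exclude these null sets of tilts. Since tilting translates $D_y$ by $-v$, we then have $0\notin\operatorname{conv}D_y(u)$ for $u\notin T_y$. Compactness of the unit sphere of $T_y^\perp$ gives $c_0$. If $m=d$, part 2 is vacuous.

Finally, suppose that $g_y\ge0$ and $H\succ0$. A zero of $g_y$ at $u\notin T_y$ would give $0\in\partial_{\rm c}g_y(u)\subseteq\operatorname{conv}D_y(u)$. Hence $g_y$ is positive on the unit sphere of $T_y^\perp$. Lemma 3.1 then gives $f_v(z)-f_v(Pz)\ge c\|z-Pz\|$ near $y$ for some $c>0$. Together with $H\succ0$, this makes $y$ a strict local minimizer. □

## 4 Convergent orbits return to the scale of the step

In Sections 4 and 5 and Appendix A, fix $v\in G_f$ and a Clarke-critical point of $f_v$, translated to the origin. Write $M,T,g,D,Z,H,c_0$ for its data, and let

$$A:=\{z_k\to0\}.$$

The steps satisfy (2.2) and the noise is admissible.

Choose an open ball about zero on which $P$ is $C^2$ and $f_v$ is $L$-Lipschitz, with $L\ge c_0$. On this ball define

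$$\rho(z):=\|z-Pz\|,\qquad h(z):=f_v(z)-f_v(Pz),\qquad V^\pm:=\eta\rho\mp h,\qquad\eta:=\frac{c_0^2}{3L}.$$

Extend these functions by zero outside the ball. Then $|V^\pm|\le2L\rho$. Since $g$ vanishes on $T$, Lemma 3.1 gives

$$\frac{\rho(y+su)}{s}\to\operatorname{dist}(u,T),\qquad\frac{h(y+su)}{s}\to g(u)\tag{4.1}$$

as $y\to0$ in $M$ and $s\downarrow0$, locally uniformly in $u$.

Put $t_k:=\sum_{j<k}\alpha_j$. Let $z(t)$ and $W(t)$ be the piecewise-linear functions with $z(t_k)=z_k$ and $W(t_k)=\sum_{j<k}\alpha_j\nu_j$. For $t_k\ge1$ and $s>0$, the future and past noise at scales above $s$ are measured by

$$\Omega^\pm(k,s):=\sup_{0\le t\le1}\frac{\|W(t_k\pm t)-W(t_k)\|}{s+t}.$$

**Lemma 4.1 (Pathwise localization).** *Fix a path with $z_k\to0$ and one of the two signs. Suppose that*

$$k_n\to\infty,\qquad\alpha_{k_n}/s_n\to0,\qquad\Omega^\pm(k_n,s_n)\to0.$$

*Then $V^\pm(z_{k_n})\le s_n$ for all large $n$.*

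*Proof.* Otherwise, pass to a subsequence on which $V^\pm(z_{k_n})>s_n$. Let $\epsilon=c_0^2/3$, and let $\theta_n$ maximize

$$\theta\mapsto V^\pm\big(z(t_{k_n}\pm\theta)\big)-\epsilon\theta\qquad\text{on }[0,1].$$

Put $\tau_n=t_{k_n}\pm\theta_n$ and $R_n=\rho(z(\tau_n))$. Then $R_n\to0$ and

$$s_n+\epsilon\theta_n\le V^\pm(z(\tau_n))\le2LR_n.\tag{4.2}$$

In particular, $\theta_n\to0$. Consider the rescaled curves

$$u_n(t):=\frac{z(\tau_n\pm R_nt)-Pz(\tau_n)}{R_n},\qquad t\ge0.$$

On any bounded interval of $t$, the noise contribution to $u_n(t)-u_n(0)$ is at most

$$2\Omega^\pm(k_n,s_n)\,\frac{s_n+\theta_n+R_nt}{R_n},$$

which tends to zero by (4.2). The drift contribution is $L$-Lipschitz. The steps involved are $O(\alpha_{k_n})=o(R_n)$.

A subsequence therefore converges locally uniformly to an $L$-Lipschitz curve $u$. For $t>0$, every accumulation point of the subgradients used at time $\tau_n\pm R_nt$ belongs to $D(u(t))$, by the definition of $D$. The convergence theorem for differential inclusions [1] gives

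$$\dot u(t)\in\mp\operatorname{conv}D(u(t))\quad\text{almost everywhere}.$$

Let $\phi(t):=\eta\operatorname{dist}(u(t),T)\mp g(u(t))$. Maximality of $\theta_n$ and (4.1) imply $\phi(t)\le\phi(0)+\epsilon t$. However, $\operatorname{dist}(u(0),T)=1$. For almost every small $t$, conservativity and Proposition 3.2 give

$$\dot\phi(t)\ge\|\dot u(t)\|^2-\eta L\ge c_0^2-\eta L=2\epsilon,$$

a contradiction. □

**Proposition 4.2 (Constraints on a convergent orbit).** *Almost surely on $A$:*

1. *$\rho(z_k)\le\alpha_k^{3/4}$ for all large $k$;*
2. *$\liminf_k\rho(z_k)/\alpha_k<\infty$;*
3. *$\liminf_kh(z_k)/\alpha_k>-\infty$.*

*Proof.* For each $\delta>0$ there are $C_\delta,c_\delta>0$ such that, for all large $k$ and all $\lambda\ge1$,

$$\mathbb P\big(\Omega^\pm(k,\lambda\alpha_k)>\delta\big)\le C_\delta e^{-c_\delta\lambda}.\tag{4.3}$$

For the plus sign, the same bound holds conditionally on $\mathcal F_k$.

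To see this, note that on the event in (4.3) there is an $i\ge1$ such that $W$ oscillates by more than $\delta2^{i-1}\lambda\alpha_k$ on the window of length $\min\{1,2^i\lambda\alpha_k\}$ adjacent to $t_k$. This window meets $O(2^i\lambda)$ steps, all comparable to $\alpha_k$. The maximal Bernstein inequality for martingales with a conditional exponential moment bounds the probability by $Ce^{-c_\delta2^i\lambda}$. Summing over $i$ proves (4.3).

In each application below, (4.3) and the Borel–Cantelli lemma supply the noise hypothesis of Lemma 4.1.

For part 1, take $k_n=n$ and $s_n=\eta\alpha_n^{3/4}$. Use both signs and the identity $V^++V^-=2\eta\rho$.

For part 2, suppose that $\rho(z_k)/\alpha_k\to\infty$ on a subset of $A$ of positive probability. Egorov's theorem gives deterministic $k_n\to\infty$ and a further subset of positive probability on which $\eta\rho(z_{k_n})>n\alpha_{k_n}$ for every $n$. Both signs of Lemma 4.1, with $s_n=n\alpha_{k_n}$, contradict this.

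For part 3, let $k_n$ be the first $k\ge n$ with $h(z_k)<-n\alpha_k$. These are stopping times. The conditional form of (4.3) shows that $\Omega^+(k_n,n\alpha_{k_n})\to0$ almost surely on the event that all of them are finite. Since $V^+\ge-h$, Lemma 4.1 makes this event null within $A$. It contains the event on which part 3 fails. □

## 5 Noise that covers the defect forces escape

The noise need not overcome the gradient. It only has to compensate for the error term in (2.3).

**Proposition 5.1 (Avoidance of descent points).** *Suppose that $g(e)=-\zeta<0$ for a unit vector $e$, and that the noise reaches radius $\kappa:=\kappa(f;0)$. Then $\mathbb P(A)=0$.*

*Proof.* Put $\delta=\zeta/16$. The reach and moment assumptions give $\pi>0$ and $b<\infty$ such that

$$\mathbb P\big(\langle\nu_j,w\rangle\ge\kappa-\delta,\ \|\nu_j\|\le b\ \big|\ \mathcal F_j\big)\ge2\pi$$

for every $\mathcal F_j$-measurable unit vector $w$.

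With $\beta=c_1/(2c_2)$, we have $\beta\le\alpha_j/\alpha_k\le1/\beta$ for $k\le j\le2k$. Let $\ell=(L+b)/\beta$. Fix an integer $R$ with $R\ge2\ell$ and $\beta\zeta R\ge4\ell^2$, and set

$$p:=Re,\qquad n:=\lceil16R/(\beta\zeta)\rceil+2.$$

Choose an open set $Z'\supseteq Z\cap B_{3R}$ of volume at most $\pi\beta^d/\Lambda$.

Consider a time $k\ge n$ with $\rho(z_k)\le R\alpha_k/2$. If $k$ is large enough and $z_k$ is close enough to zero, with deterministic thresholds depending on $R$, then

$$\partial_{\rm c}f_v(Pz_k+\alpha_ku)\subseteq\nabla g(u)+B_\delta\qquad(u\in B_{3R}\setminus Z'),\tag{5.1}$$

$$\big|h(Pz_k+\alpha_ku)/\alpha_k-g(u)\big|\le\zeta R/4\qquad(u\in B_{3R}).\tag{5.2}$$

The first statement follows from the definition of $D$ and compactness, and the second from (4.1).

For $k\le j\le k+n+1$, write $u_j=(z_j-Pz_k)/\alpha_k$. Call a step $j\le k+n$ *favorable* if

$$\|\nu_j\|\le b,\qquad\langle\nu_j,u_j-p\rangle\ge(\kappa-\delta)\|u_j-p\|,\qquad u_{j+1}\notin Z'.$$

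The conditional density of $u_{j+1}$ is at most $\Lambda\beta^{-d}$. Each step is therefore favorable with conditional probability at least $\pi$.

Suppose that steps $k,\dots,k+n$ are all favorable. Then $\|u_{k+1}-p\|\le3R/2+\ell\le2R$. Consider $k<j\le k+n$ with $\|u_j-p\|\le2R$ and $g(u_j)\ge-\zeta R/2$. By (2.3) and (5.1),

$$\langle a_j+\nu_j,p-u_j\rangle\le g(p)-g(u_j)+2\delta\|p-u_j\|\le-\zeta R/4.$$

Expanding the square gives

$$\|u_{j+1}-p\|^2\le\|u_j-p\|^2-\beta\zeta R/2+\ell^2\le\|u_j-p\|^2-\beta\zeta R/4.$$

This decrease can occur at most $16R/(\beta\zeta)$ times in succession. Thus some $j\in(k,k+n]$ has $u_j\in B_{3R}$ and $g(u_j)<-\zeta R/2$. By (5.2), the event

$$E_j:=\{h(z_j)\le-\beta\zeta R\alpha_j/4\}$$

occurs.

On $A\cap\{\liminf_k\rho(z_k)/\alpha_k<R/2\}$, we conclude that $\mathbb P(\bigcup_{j\ge k}E_j\mid\mathcal F_k)\ge\pi^{n+1}$ for infinitely many $k$. These conditional probabilities converge almost surely to the indicator that $E_j$ occurs infinitely often. Hence $\liminf_jh(z_j)/\alpha_j\le-\beta\zeta R/4$ almost surely on that event.

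Let $R\to\infty$ and use part 2 of Proposition 4.2. Almost surely on $A$, the lower limit is $-\infty$. Part 3 of the same proposition now forces $\mathbb P(A)=0$. □

The other type of nonminimizer requires no lower bound on the noise radius.

**Proposition 5.2 (Avoidance of negative curvature).** *If $H$ has a negative eigenvalue, then $\mathbb P(A)=0$.*

Part 1 of Proposition 4.2 reduces this to a perturbed smooth recursion on $M$. The proof is in Appendix A.

## 6 The sawtooth trap

Assume the hypotheses of Theorem 2.4 and translate $z_\star$ to zero. In this section, $g$, $D$, and $Z$ come from Lemma 3.1 for $f$ and $M=\{0\}$. Superscripts on vectors denote coordinates.

### 6.1 The regularizer

**Lemma 6.1 (A witness to the defect).** *There are orthonormal coordinates and vectors*

$$p=(p^1,\Delta,0,\dots,0),\qquad q=(1,-\lambda,0,\dots,0),\qquad b\in\mathbb R^d,$$

*with $\Delta>0$, $p^1\ge0$, $\lambda\ge0$, and $\lambda p^1=0$, such that*

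$$D(q)=\{b\},\qquad\langle b,p\rangle-g(p)>r\Delta.$$

*Proof.* Clarke subdifferentials can be computed from gradients outside any null set [5], and (2.3) passes to limits and convex combinations. Since $r<\kappa(f;0)$, inequality (2.3) with constant $r$ therefore fails at some $u=q\notin Z\cup\{0\}$ and some $p$.

Perturb $p$ so that $p$ and $q$ are linearly independent. Put $b=\nabla g(q)$. Euler's identity $\langle b,q\rangle=g(q)$ gives

$$\langle b,p\rangle-g(p)>r\|p-q\|\ge r\Delta,\qquad\Delta:=\operatorname{dist}(p,[0,\infty)q).$$

If $\langle p,q\rangle\ge0$, take the first axis along $q$ and the second along the component of $p$ orthogonal to $q$. Otherwise, take the second axis along $p$ and the first along the component of $q$ orthogonal to $p$. Finally, rescale $q$ so that $q^1=1$, which does not change $D(q)$. □

Set

$$\varepsilon:=\frac{\langle b,p\rangle-g(p)-r\Delta}{8\|p\|},\qquad\sigma:=r+3\varepsilon,\qquad\omega:=\begin{cases}3\varepsilon,&\lambda=0,\\(1+\lambda)\sigma,&\lambda>0.\end{cases}$$

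Since $D(q)=\{b\}$, there is $\delta>0$ such that

$$\partial_{\rm c}f(z)\subseteq b+B_\varepsilon\quad\text{whenever}\quad0<z^1\le2\delta\ \text{ and }\ \|z/z^1-q\|\le\delta.\tag{6.1}$$

Choose an integer $n\ge\max\{6,\,2(6\lambda+d)/\delta\}$, and put

$$Q:=\omega+(\lambda+2)\sigma,\qquad K:=3nQ,\qquad S:=2(nK+\sigma).$$

Define $\psi:=\psi_0-\langle b,\cdot\rangle$, where

$$\begin{aligned}\psi_0(z):={}&\omega z^1+\sigma|z^2+\lambda z^1|+\sigma\sum_{i=4}^d|z^i|+\sigma(z^1-\delta)_+\\&+S\max\{z^3,-nz^3\}+K(nz^3-z^1)_+.\end{aligned}\tag{6.2}$$

This function is convex and piecewise affine. The term with coefficient $S$ makes the third coordinate oscillate in a sawtooth. The term with coefficient $K$ pushes the first coordinate upward at the peaks of that oscillation.

Both of these large terms vanish along $p$. Moreover, $\lambda p^1=0$ and $\omega p^1=3\varepsilon p^1$. For $\|v\|<\varepsilon$, it follows that

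$$(f+\psi)_v'(0;p)\le g(p)-\langle b,p\rangle+3\varepsilon p^1+\sigma\Delta+\varepsilon\|p\|\le-\varepsilon\|p\|.\tag{6.3}$$

### 6.2 The pathwise invariant

Let $\alpha_k=(k+k_0)^{-\gamma}$ and $u_k=z_k/\alpha_k$. Put

$$X_\pm:=(n^2\pm3n)S,\qquad I:=[-\lambda X_+,-\lambda X_-].$$

We start in the nonempty open set defined by

$$\begin{gathered}(n^2-2n)S<u_0^1<n^2S,\qquad|u_0^2+\lambda u_0^1|<\sigma,\\(n-2)S<u_0^3<nS,\qquad|u_0^i|<\sigma\quad(i\ge4).\end{gathered}\tag{6.4}$$

**Proposition 6.2 (Confinement near the ray).** *Let $k_0$ be sufficiently large and $\|v\|<\varepsilon$. Consider a path of (2.1) for $f+\psi$ that starts in (6.4) and has $\|\nu_k\|\le r$ and $z_k^3\ne0$ for all $k$. Then, for all $k$,*

$$\begin{gathered}u_k^1\ge X_-,\qquad z_k^1\le2\delta,\qquad u_k^1\le X_+\ \text{ if }\lambda>0,\\\operatorname{dist}(u_k^2,I)\le2\sigma,\qquad-\tfrac32S\le u_k^3\le(n+\tfrac12)S,\qquad|u_k^i|\le2\sigma\quad(i\ge4).\end{gathered}\tag{6.5}$$

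*If $\sum_k\alpha_k\nu_k$ converges, then $z_k\to0$.*

*Proof.* Take $k_0$ large enough that $\alpha_0X_+<\delta$. Then (6.5) holds initially. Suppose that it holds through time $k$. Since $-\lambda u_k^1\in I$ and $2\sigma\le S$,

$$\left\|\frac{z_k}{z_k^1}-q\right\|\le\frac{6\lambda nS+(n+1)S+2(d-2)\sigma}{(n^2-3n)S}\le\frac{2(6\lambda+d)}{n}\le\delta.\tag{6.6}$$

By (6.1) and the sum rule, there is $s_k\in\partial_{\rm c}\psi_0(z_k)$ with $\|a_k-s_k\|\le2\varepsilon$. Its first three coordinates are

$$s_k^1=\omega+\lambda\sigma\varsigma+\sigma\chi'-K\chi,\qquad s_k^2=\sigma\varsigma,\qquad s_k^3=nK\chi+\begin{cases}S,&u_k^3>0,\\-nS,&u_k^3<0.\end{cases}$$

Here $\varsigma\in[-1,1]$ is a subgradient of $|\cdot|$ at $u_k^2+\lambda u_k^1$. The numbers $\chi,\chi'\in[0,1]$ are subgradients of $(\cdot)_+$ at $nu_k^3-u_k^1$ and $z_k^1-\delta$, respectively.

The rescaled update is $u_{k+1}=(\alpha_k/\alpha_{k+1})(u_k-a_k-\nu_k)$, and $1\le\alpha_k/\alpha_{k+1}\le1+1/k_0$. For large $k_0$, this factor changes each coordinate bounded on both sides in (6.5) by at most $\varepsilon$. It can only increase the first coordinate, which is positive. Hence

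$$u_{k+1}=u_k-s_k-e_k,\qquad|e_k^i|\le\sigma,$$

except that for $i=1$ and $\lambda=0$ we assert only $e_k^1\le\sigma$. We now check each bound at time $k+1$.

*Third coordinate.* If $u_k^3>0$, it decreases by an amount in $[S/2,3S/2]$. If $u_k^3<0$, it increases by an amount in $[(n-\tfrac12)S,(n+\tfrac12)S]$. This preserves its bounds.

Call a time a *peak* if $u^3\ge(n-2)S$. Time zero is a peak, and every negative value is followed by a peak. The next peak therefore always comes within $2n+2\le3n$ steps.

*Lower bound on the first coordinate.* At every step so far,

$$u_{j+1}^1\ge u_j^1-Q+K\chi.$$

From one peak to the next, the total loss is at most $3nQ=K$. Put $X=(n^2-2n)S$. If $u^1\ge X$ at a peak, then $u^1\ge X-K$ through the next peak. If $X-K\le u^1<X$ at a peak, then $\chi=1$ there, and the gain of $K$ covers the loss. Induction over the peaks gives $u_{k+1}^1\ge X-K\ge X_-$.

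*Upper bounds on the first coordinate.* Put $X'=(n^2+n)S$. If $u_k^1>X'$, then $\chi=0$. Since $\omega-\lambda\sigma\ge3\varepsilon$, we obtain

$$z_{k+1}^1\le z_k^1-\alpha_k(\varepsilon+\sigma\chi'+\nu_k^1).\tag{6.7}$$

If $z_k^1>\delta$, then $u_k^1>X'$ and $\chi'=1$, so $z^1$ decreases. Otherwise $z_{k+1}^1\le\delta+\alpha_k(K+Q)\le2\delta$.

When $\lambda>0$ and $u_k^1>X'$, we have $s_k^1\ge\sigma$, so $u^1$ does not increase. When $\lambda>0$ and $u_k^1\le X'$, we have $u_{k+1}^1\le X'+K+Q\le X_+$.

*Remaining coordinates.* The second coordinate moves by at most $2\sigma$. If it lies outside $I$, its displacement is zero or directed toward $I$, because $-\lambda u_k^1\in I$ and $|e_k^2|\le\sigma$. Its bound is therefore preserved. The same argument, with $\{0\}$ in place of $I$, applies for $i\ge4$. This closes the induction.

Now suppose that $\sum_k\alpha_k\nu_k$ converges. Since $z_k^1>0$ and $\sum_k\alpha_k=\infty$, inequality (6.7) forces $u_k^1\le X'$ infinitely often. At each such time, $z_{k+1}^1\le X_+\alpha_k$. Until the next such time, (6.7) bounds any further increase by the oscillation of a tail of $\sum_j\alpha_j\nu_j^1$. Thus $z_k^1\to0$, and (6.6) gives $z_k\to0$. □

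## 7 Proof of the main results

*Proof of Theorem 2.3.* Take $G_f$ from Proposition 3.2. The martingale $\sum_k\alpha_k\nu_k$ is bounded in $L^2$, so it converges almost surely. On a bounded path, (F1) places all accumulation points in the finite Clarke-critical set. Since $z_{k+1}-z_k\to0$, the path converges to one of these points.

Consider a critical point that is not a strict local minimizer and has defect at most $r$. By Proposition 3.2, it has a descent direction or a negative Hessian eigenvalue. Proposition 5.1 or Proposition 5.2 shows that convergence to it has probability zero. A finite union completes the proof. □

*Proof of Theorem 2.4.* Use the regularizer defined by (6.2). Part 1 is (6.3). Under admissible noise, almost surely $z_k^3\ne0$ for all $k$ and $\sum_k\alpha_k\nu_k$ converges. Proposition 6.2 then gives part 2, with the initial set (6.4). □

*Proof of Corollary 2.5.* Lemma 2.2 gives $\kappa(f+\psi)\le\kappa(f)$ for definable convex $\psi$. Theorem 2.3 therefore shows that 1 implies 2, and 2 plainly implies 3. If $r<\kappa(f)$, some point has defect greater than $r$. Theorem 2.4 then gives a convex piecewise-affine $\psi$ and an open ball of bad tilts. No conull set avoids this ball, so 3 fails. □

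## 8 Further consequences

### 8.1 Arbitrarily small noise

**Corollary 8.1 (Replacing regularity).** *If a tame $f$ has convex directional derivatives at every point, then $f+\psi$ has generic convergence at every radius for every definable convex $\psi$. For $d\ge3$, the converse holds.*

*Proof.* The hypothesis says that $\kappa(f)=0$. Apply Lemma 2.2, Theorem 2.3, and Corollary 2.5. □

Convexity of the directional derivative is Pshenichnyi's quasidifferentiability [14]. It is strictly weaker than regularity, even for semialgebraic functions. The function $x^4y/(x^4+y^2)$, extended by zero at the origin, is locally Lipschitz and everywhere differentiable. Its gradient at the origin is zero, but its Clarke subdifferential there contains $(0,1)$.

### 8.2 Gaussian noise

**Corollary 8.2.** *Let $f$ be tame, let $v\in G_f$, and use steps (2.2). Under independent centered Gaussian noise with a fixed nonsingular covariance, bounded orbits converge almost surely to strict local minimizers of $f_v$.*

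*Proof.* The defect is finite at each of the finitely many critical points. Apply Theorem 2.3 with $r$ at least as large as all of these values. □

### 8.3 Empirical risks

Let $\Xi\subseteq\mathbb R^m$ be open and definable. Let $\ell:\mathbb R^d\times\Xi\to\mathbb R$ be definable and $L$-Lipschitz in its first argument. Call $z$ *degenerate* if the set $\{\xi:\kappa(\ell(\cdot,\xi);z)>0\}$ has positive Lebesgue measure.

**Corollary 8.3 (Radius of order $1/n$).** *For almost every $(\xi_1,\dots,\xi_n)\in\Xi^n$ and every definable convex $\psi$, the function*

$$f=\frac1n\sum_{i=1}^n\ell(\cdot,\xi_i)+\psi$$

*satisfies $\kappa(f;z)\le2Ld/n$ at every nondegenerate $z$. Consequently, for almost every tilt, steps (2.2), and admissible noise reaching radius $2Ld/n$, bounded orbits converge almost surely to a strict local minimizer or a degenerate point.*

*Proof.* Consider the definable set of tuples $(z,\xi_1,\dots,\xi_{d+1})$ such that $z$ is nondegenerate and all $d+1$ losses have positive defect at $z$. Its dimension is at most

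$$d+(d+1)(m-1)<(d+1)m.$$

Its projection to $\Xi^{d+1}$ is therefore null. For almost every sample, at most $d$ summands have positive defect at any nondegenerate point. Lemma 2.2 gives the bound, and Theorem 2.3 gives the conclusion. □

For example, consider a one-hidden-layer ReLU network with bounded inputs, fixed output weights, and absolute-error loss, with the label included in $\xi$. A parameter can be degenerate only if some neuron has all its input weights and its bias equal to zero.

The corollary also covers uniformly sampled minibatch gradients perturbed by independent uniform noise on $B_r$, with $r\ge2Ld/n$. After the first step, the iterates almost surely lie where every summand is $C^1$, so the sampling error is bounded and conditionally centered. A centered scalar $Y$ with $|Y|\le C$ satisfies $\mathbb P(Y\ge-\epsilon)\ge\epsilon/(C+\epsilon)$. The total noise therefore remains admissible and still reaches radius $r$.

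## 9 Interpretation and related work

### 9.1 Why the defect is the threshold

Above the threshold, a favorable perturbation makes each step obey the convex subgradient inequality toward a chosen target, up to an arbitrarily small error. Below it, there is a direction along which the objective can be made to rise faster than the noise can push, before falling to a negative value. Convex regularization can hold the orbit in front of this rise.

The example of [12] has local form $\min\{|x|+2|y|,\,7|x|-|y|\}$. Its gradient jumps from $(1,2)$ to $(7,-1)$ across a concave ridge, and its Clarke subdifferential at zero has diameter $10\sqrt2$. The defect at the origin thus lies between $3\sqrt5$ and $10\sqrt2$, while the noise radius used there is $10^{-2}$.

### 9.2 Relation to prior work

The counterexamples [9, 10, 12] rescale the orbit by the step size and establish a pathwise invariant. Section 6 borrows that viewpoint. Li [9] also gives a general sufficient condition for trapping in terms of contracting cycles. Theorem 2.4 differs in starting from an arbitrary objective and working at every radius below its defect.

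For the noise and steps considered here, the generic convergence theorems of [2, 6] fall under the case $\kappa(f)=0$. Estimate (3.1) and the projected recursion in Appendix A come from those papers. Their proofs control the distance to the stratum through an angle or aiming condition. Lemma 4.1 supplies that control on convergent orbits without such a condition. The remaining argument in Appendix A follows the Lyapunov–Perron approach to stochastic nonconvergence; see [4, 13, 15] for related arguments.

The closest positive result is that of Li and Hu [10]. They also use difference quotients and repeated access to an escape region, under noise with an everywhere positive density. Proposition 5.1 obtains this access from bounded noise of the critical size. Corollary 8.2 adds, for generic tilts, the avoidance of active strict saddles that they leave open. Their theorem covers nongeneric points and $\gamma=1$, which are not treated here.

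### 9.3 Scope

The threshold is exact for guarantees that must hold under every convex regularizer. A particular unregularized objective may need less noise. The lower bound requires $d\ge3$, and we do not determine the planar threshold. The results are asymptotic, concern bounded orbits, and give no estimate of escape times.

## 10 Conclusion

For steps of order $k^{-\gamma}$ with $\gamma\in(1/2,1)$, the DDJ conclusion holds for every tame objective once the noise radius is at least its convexity defect. In dimension three or more, every smaller radius fails after an explicit convex regularization. Subdifferential regularity suffices for arbitrarily small noise because it makes this defect zero.

## A Negative curvature along the stratum

*Proof of Proposition 5.2.* Fix a small $\delta>0$ and a large $k_1$, and let

$$E:=\{\|z_k\|\le\delta\text{ and }\rho(z_k)\le\alpha_k^{3/4}\text{ for all }k\ge k_1\}.$$

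These events increase with $k_1$. By Proposition 4.2, their union contains $A$ up to a null set. It therefore suffices to prove $\mathbb P(E)\le C\delta^2$. Constants below do not depend on $\delta$ or $k_1$.

*The projected recursion.* Let $\Pi$ be the orthogonal projection onto $T$. If $\|z_k\|\le\delta$, put

$$\xi_k:=\Pi Pz_k,\qquad\mu_k:=\Pi(P'(z_k)-\Pi)\nu_k.$$

Otherwise set both equal to zero. Then $\mu_k$ is a martingale difference with $\|\mu_k\|\le C\delta\|\nu_k\|$.

We have $P'(z)=\Pi_{Pz}+O(\rho(z))$, and $\Pi\nabla_Mf_v(y)=H\Pi y+O(\|\Pi y\|^2)$ for $y\in M$ near zero. Taylor's formula and (3.1) give, on $E$ and for $k\ge k_1$,

$$\xi_{k+1}=(I-\alpha_kH)\xi_k-\alpha_k(\Pi\nu_k+\mu_k+r_k),\tag{A.1}$$

where

$$\|r_k\|\le C\big(\delta\|\xi_k\|+\alpha_k^{3/4}+\alpha_k\|\nu_k\|^2\big).$$

*Size of the projected orbit.* Condition (2.2) implies

$$\alpha_j\le C\alpha_k(1+|t_j-t_k|)^{\gamma/(1-\gamma)},$$

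as one sees by separating the cases $j\ge k/2$ and $j<k/2$. Hence, for fixed $\lambda>0$ and $q\ge0$,

$$\sup_j\alpha_j^qe^{-\lambda|t_j-t_k|}+\sum_j\alpha_j^{1+q}e^{-\lambda|t_j-t_k|}\le C\alpha_k^q.\tag{A.2}$$

The matrix $H$ is symmetric and nonsingular, and $(\xi_k)$ is bounded. Solve (A.1) forward on the positive eigenspaces of $H$ and backward from infinity on the negative eigenspaces. For some $\lambda>0$, this gives on $E$

$$\xi_k=\sum_{j\ge k_1}\alpha_jG_{kj}(\Pi\nu_j+\mu_j+r_j)+O\big(e^{-\lambda(t_k-t_{k_1})}\big),$$

with deterministic matrices satisfying $\|G_{kj}\|\le Ce^{-\lambda|t_k-t_j|}$.

Let $m_k:=\|\xi_k\mathbf 1_E\|_{L^2}$. We drop the indicator in the martingale sums and use orthogonality together with (A.2). This yields

$$m_i\le C\sqrt{\alpha_i}+Ce^{-\lambda(t_i-t_{k_1})}+C\delta\sum_{j\ge k_1}\alpha_je^{-\lambda|t_i-t_j|}m_j.$$

Put $\overline m_k:=\sup_{i\ge k_1}e^{-\lambda|t_i-t_k|/2}m_i$, which is finite. Multiply the last inequality by $e^{-\lambda|t_i-t_k|/2}$ and take the supremum over $i$. The triangle inequality and (A.2) give

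$$\overline m_k\le C\sqrt{\alpha_k}+Ce^{-\lambda(t_k-t_{k_1})/2}+C\delta\,\overline m_k.$$

For small $\delta$, it follows that $\overline m_k\le C\sqrt{\alpha_k}$ for all large $k$.

*The unstable coordinate.* Let $e$ be a unit eigenvector of $H$ with eigenvalue $-\beta<0$, and define

$$Y_k:=\sum_{j\ge k}\alpha_j\prod_{i=k}^j(1+\beta\alpha_i)^{-1}\langle\nu_j,e\rangle,\qquad U_k:=Y_k-\langle\xi_k,e\rangle.$$

On $E$, the backward solution of (A.1) expresses $-U_k$ as the same series with $\mu_j+r_j$ in place of $\nu_j$. The bound on $\overline m_k$ and (A.2) therefore give

$$\|U_k\mathbf 1_E\|_{L^2}\le(C\delta+o(1))\sqrt{\alpha_k}.\tag{A.3}$$

The density and moment bounds on the noise imply a uniform positive lower bound on the conditional variance of $\langle\nu_j,e\rangle$. Together with Burkholder's inequality, this gives

$$\mathbb E[Y_k\mid\mathcal F_k]=0,\qquad\mathbb E[Y_k^2\mid\mathcal F_k]\ge c\alpha_k,\qquad\mathbb E[Y_k^4\mid\mathcal F_k]\le C\alpha_k^2.$$

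Since $\xi_k$ is $\mathcal F_k$-measurable, it follows that

$$\mathbb E[U_k^2\mid\mathcal F_k]\ge c\alpha_k,\qquad\mathbb E[U_k^4\mid\mathcal F_k]\le C\,\mathbb E[U_k^2\mid\mathcal F_k]^2.$$

By the Paley–Zygmund inequality, there are $c',\pi_0>0$ with

$$\mathbb P\big(|U_k|\ge c'\sqrt{\alpha_k}\ \big|\ \mathcal F_k\big)\ge\pi_0.$$

Finally, $\mathbb P(E\mid\mathcal F_k)\to\mathbf 1_E$ in $L^1$. Combining this with (A.3) and Chebyshev's inequality gives

$$\pi_0\mathbb P(E)-o(1)\le\mathbb P\big(E\cap\{|U_k|\ge c'\sqrt{\alpha_k}\}\big)\le C\delta^2+o(1).$$

Thus $\mathbb P(E)\le C\delta^2$. Letting $k_1\to\infty$ and then $\delta\to0$ proves $\mathbb P(A)=0$. □
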